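# A size dichotomy for update policies represented by logic programs with constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** The Synchronizer algorithm of Ribeiro, Folschette, Magnin and Inoue turns any set of state transitions into a propositional logic program with constraints that reproduces it exactly. We ask how small such a program can be, whichever algorithm produces it. We consider all *update policies*: the semantics that choose which unstable variables are updated together, knowing only the ordered list of their classes. For each policy, consider the worst case of the minimum program size, without auxiliary variables, over $n$-variable networks of bounded in-degree and domain size. We prove that it is either $\Theta(n^r)$ for an integer $r$ or $2^{\Theta(n)}$, and we characterize both the alternative and $r$ in terms of subwords. The asynchronous semantics is exponential, and not only in the worst case: every Boolean network without self-activation requires at least $(1/2-o(1))2^n$ constraints. For such networks of bounded in-degree, $\log_2 n-\log_2\log_2 n\pm O(1)$ hidden Boolean variables are necessary and sufficient for polynomial size.

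**Keywords** inductive logic programming · dynamical semantics · Boolean networks · lower bounds

## 1 Introduction

A logical model of a biological system has two parts. A network gives the value towards which each component tends, and a semantics decides which components actually change. The semantics is rarely known in advance, so it is attractive to learn it from the observations together with the network.

Learning from interpretation transition (LFIT) [10] infers a logic program from state transitions. Ribeiro, Folschette, Magnin and Inoue [14] added constraints to these programs and proved that their **Synchronizer** algorithm reproduces every set of transitions. Their aim is a readable explanation of the semantics, which requires the program to be short. They remark that some constraints learned from asynchronous dynamics are specific to a few states [14, Appendix F]. This leaves open whether a better learner, or a compression step, could always return a short program for a simple system.

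In this paper, we answer this question for all update policies. This family contains the synchronous, asynchronous and general semantics, priority classes, and all conditions on the numbers of unstable and updated variables.

- **Classification** (Theorem 3). Over networks of bounded in-degree and domain size, the worst-case minimum size is $\Theta(n^{r(L)})$ if the policy $L$ satisfies a closure condition, and $2^{\Theta(n)}$ otherwise. The integer $r(L)$ is defined from $L$ alone. The lower bounds hold for a network whose variables only copy values.
- **Individual networks** (Theorem 4). The asynchronous dynamics of any Boolean network without self-activation needs a separate constraint for each state having two or more successors.
- **Hidden variables** (Theorem 5). With hidden variables taking $h\le n$ joint values, the worst-case size for asynchronous Boolean networks of bounded in-degree is $2^{n/h}$, up to a factor $O(n^2)$.

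All results concern exact reproduction of the transitions, and only the last allows auxiliary variables. The lower bounds are unconditional and do not assume that the rules are optimal, or even consistent with the transitions.

Section 2 recalls the formalism and Section 3 introduces policies. Section 4 gives the classification and Section 5 treats the asynchronous semantics. Section 6 discusses earlier work and Section 7 concludes. The proofs are in the appendices.

## 2 Logic Programs and Networks

### 2.1 Programs with Constraints

We use the formalism of [14]. There are $n$ variables with finite domains, and a *state* gives a value to each of them. A *feature atom* $v_{t-1}^{x}$ says that $v$ has value $x$ in the current state. A *target atom* $v_t^{x}$ says the same of the next state. In a pair of states $(s,s')$, we identify $s$ with its feature atoms and $s'$ with its target atoms.

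A *rule* has a target atom as head and a set of feature atoms as body. A *constraint* has only a body, which may contain atoms of both kinds. A rule or constraint *matches* $(s,s')$ if its body is contained in $s\cup s'$. For a rule, this depends only on $s$.

**Definition 1 (Representation)** A *program* $Q$ is a set of rules and constraints. It *generates* $(s,s')$ if every atom of $s'$ is the head of a matching rule and no constraint matches $(s,s')$. It *represents* a set of transitions $T$ if it generates exactly the pairs in $T$. We write $\mathrm{size}(T)$ for the least cardinality of such a program.

This is the synchronous constrained semantics of [14, Definition 21]. By Theorems 8 and 9 of that paper, the output of **Synchronizer** on $T$ represents $T$. Every lower bound on $\mathrm{size}(T)$ therefore applies to this output and to any program equivalent to it.

### 2.2 Networks

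We fix a finite nonempty set $K$ of *classes*, which a semantics may use to distinguish, for instance, fast components from slow ones. The usual semantics have a single class.

**Definition 2 (Network)** A *network* $f$ consists of $n$ linearly ordered variables. Each variable $v$ has a class in $K$ and a function $f_v$ from states to its domain. The *in-degree* is at most $k$ if each $f_v$ depends on at most $k$ variables. A variable $v$ is *unstable* in $s$ if $f_v(s)\ne s(v)$, and *stable* otherwise.

## 3 Update Policies

### 3.1 Policies as Languages

Let $\Sigma=K\times\{+,-\}$ be the set of *signed letters*. A pair $(s,s')$ is a *candidate* if $s'(v)\in\{s(v),f_v(s)\}$ for every $v$. Its *word* lists the variables that are unstable in $s$, in order. Each contributes its class, with sign $+$ if it changes and $-$ if it does not. Definition 3 lets a semantics be an arbitrary condition on this word, provided that each state has a successor.

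**Definition 3 (Policy)** A *policy* is a language $L\subseteq\Sigma^*$ such that every word of $K^*$ is obtained from some word of $L$ by erasing the signs. The dynamics $T_L(f)$ is the set of candidates whose word is in $L$.

*Example 1* With one class, write $+$ and $-$ for the signed letters and $\bullet$ for the unsigned one. The synchronous policy is $+^*$ and the general policy is $\{+,-\}^*$. The asynchronous policy consists of the empty word and the words with exactly one $+$. On networks, these give the three semantics of [14, Section 3.1] with their usual default functions.

No regularity or computability is required of $L$. Semantics that re-evaluate the functions within one transition, such as sequential schedules or the most permissive semantics [4], are not policies.

### 3.2 Closure and Rank

We write $u\preceq w$, and say that $w$ *contains* $u$, if $u$ is obtained from $w$ by deleting letters. A *view* is a word over $K\cup\Sigma$ with exactly one signed letter. For $w\in\Sigma^*$, the view $w[i]$ is obtained by erasing every sign except the $i$-th. It records what a rule can take into account: the unstable variables and the fate of its own head variable.

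**Definition 4 (Closure)** The *closure* $\overline L$ of a policy $L$ is the set of $w\in\Sigma^*$ such that:

- (a) $w$ is contained in a word of $L$, and
- (b) every view of $w$ contains a view of a word of $L$.

We always have $L\subseteq\overline L$. The policy is *closed* if $L=\overline L$.

*Example 2* The asynchronous policy is not closed. The word $--$ is contained in $+--$, and its views ${-}\bullet$ and $\bullet{-}$ are views of $-+$ and $+-$. So $--$ belongs to $\overline L\setminus L$.

Definition 5 introduces finite descriptions of policies, in which views stand for rules and forbidden words stand for constraints. Proposition 1 says which policies have one.

**Definition 5 (Scheme and rank)** A *scheme* is a finite set $G$ of views together with a finite set $F\subseteq\Sigma^*$. It *defines* the language of all $w\in\Sigma^*$ such that every view of $w$ contains a member of $G$ and $w$ contains no member of $F$. Its *order* is the largest length of a member of $G\cup F$. The *rank* $r(L)\ge1$ is the least order of a scheme defining $L$, or $\infty$ if there is none.

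**Proposition 1** *A policy has finite rank if and only if it is closed. If it is given by a finite automaton, then closedness is decidable and the rank is computable.*

## 4 Program Size for Any Policy

### 4.1 Classification

Fix $k\ge1$ and $d\ge2$. Let $\sigma_L(n)$ be the maximum of $\mathrm{size}(T_L(f))$ over all networks with $n$ variables, in-degree at most $k$ and domains of size at most $d$. Implied constants in this section may depend on $L$, $k$ and $d$. Proposition 2 turns a scheme into a program.

**Proposition 2 (Upper bound)** *If $L$ has finite rank $r$, then $\sigma_L(n)=O(n^r)$.*

A program is far less constrained than a scheme. It can treat each variable differently, use long bodies, test that variables are stable, and change arbitrarily with $n$. Theorems 1 and 2 show that these freedoms do not improve the order of growth, already on the following network.

**Definition 6 (Copy network)** Let $m=\lfloor n/(2|K|)\rfloor$. The Boolean network $\mathrm{cp}_n$ has $m$ consecutive *blocks*. For each $c\in K$, block $j$ has two variables $a_{j,c}$ and $b_{j,c}$ of class $c$. The functions of both return the value of $a_{j,c}$. The remaining variables belong to no block and keep their values.

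**Theorem 1 (Exponential lower bound)** *If $L$ is not closed, then $\mathrm{size}(T_L(\mathrm{cp}_n))=2^{\Omega(n)}$.*

**Theorem 2 (Polynomial lower bound)** *If $L$ has finite rank $r$, then $\mathrm{size}(T_L(\mathrm{cp}_n))=\Omega(n^r)$.*

Together, these statements give the main result.

**Theorem 3 (Dichotomy)** *For every policy $L$ and all fixed $k\ge1$, $d\ge2$,*

$$\sigma_L(n)=\begin{cases}\Theta\big(n^{r(L)}\big)&\text{if }L\text{ is closed,}\\ 2^{\Theta(n)}&\text{otherwise.}\end{cases}$$

In particular, no policy has a growth rate such as $n\log n$, $n^{3/2}$ or $2^{\sqrt n}$.

### 4.2 Particular Semantics

Table 1 applies Theorem 3 to policies with one class. The "all or none" policy is the first example of [14, Figure 5].

| Unstable variables updated | Scheme, or word of $\overline L\setminus L$ | $\sigma_L(n)$ |
|---|---|---|
| all (synchronous) | $G=\{+\}$, $F=\emptyset$ | $\Theta(n)$ |
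| any subset (general) | $G=\{+,-\}$, $F=\emptyset$ | $\Theta(n)$ |
| all or none | $G=\{+,-\}$, $F=\{+-,-+\}$ | $\Theta(n^2)$ |
| the first one only | $G=\{+,\bullet-\}$, $F=\{++,-+\}$ | $\Theta(n^2)$ |
| at most $j$, for $j\ge1$ | $G=\{+,-\}$, $F=\{+^{j+1}\}$ | $\Theta(n^{j+1})$ |
| none, or all if there are at least $\alpha\ge2$ | $G=\{-,\ \bullet^{\lceil\alpha/2\rceil}+,\ +\bullet^{\lfloor\alpha/2\rfloor}\}$, $F=\{+-,-+\}$ | $\Theta(n^{\lceil\alpha/2\rceil+1})$ |
| exactly one (asynchronous) | $--$ | $2^{\Theta(n)}$ |
| at least one | $--$ | $2^{\Theta(n)}$ |
| at least half | $--$ | $2^{\Theta(n)}$ |
| none or exactly two | $+-$ | $2^{\Theta(n)}$ |

Table 1: Worst-case minimum program size. In every row, a state without unstable variables has a self-transition.

**Proposition 3** *The growth rates in Table 1 hold.*

The sixth row shows that the exponent is not simply the threshold appearing in the policy. That policy ignores the order of the variables, but its scheme uses the order to halve the threshold that each rule has to test. The last row shows that exponential size can persist when all self-transitions are allowed.

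## 5 Asynchronous Semantics

### 5.1 Individual Networks

In this section $f$ is Boolean, $n\ge2$, and $T_{asyn}(f)$ is its asynchronous dynamics. Let $s^v$ denote $s$ with $v$ flipped. A variable $v$ is *self-activating* if it is stable in both $s$ and $s^v$ for some $s$. Equivalently, it has a positive loop in the interaction graph. Let $D(f)$ be the number of states with at least two unstable variables.

Theorem 4 shows that exponential size is not peculiar to the copy network.

**Theorem 4 (Size of asynchronous programs)** *If $f$ has $p$ self-activating variables, then every program representing $T_{asyn}(f)$ has at least*

$$2^{-p}D(f)\ \ge\ 2^{n-p-1}\,\frac{n-p-2}{n-1}$$

*constraints. If $p=0$ and the in-degree is bounded, then $\mathrm{size}(T_{asyn}(f))=D(f)+O(n^2)$.*

These constraints serve to exclude self-transitions. If an idle step is allowed in every state, the policy becomes "at most one", and $O(n^2)$ rules and constraints suffice at bounded in-degree.

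### 5.2 Hidden Variables

The formalism of [14] also has *stimuli*, which occur only in feature atoms, and *checkpoints*, which occur only in target atoms. A learner could invent such variables to shorten its output.

**Definition 7 (Hidden values)** Let $Q$ use additional stimuli and checkpoints that have $h$ joint assignments. It *represents $T$ with $h$ hidden values* if the pairs in $T$ are exactly those that $Q$ generates for at least one of these assignments.

Theorem 5 measures what can be gained in this way.

**Theorem 5 (Trade-off)** *Let $\delta$ be the average number of unstable variables of $f$ over all states.*

1. *Every program representing $T_{asyn}(f)$ with $h$ hidden values has at least $2^{\delta/h}-2$ constraints.*
2. *If the in-degree is bounded and $1\le h\le n$, then some such program has size $O(n^22^{n/h})$. If $h$ is a power of two, its hidden variables can be taken Boolean.*

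The network $f_v(s)=1-s(v)$ has $\delta=n$, so the exponent $n/h$ cannot be improved.

**Corollary 1** *For Boolean networks of bounded in-degree without self-activation, $\log_2n-\log_2\log_2n+O(1)$ hidden Boolean variables suffice to represent the asynchronous dynamics in polynomial size. Any polynomial size bound requires at least $\log_2n-\log_2\log_2n-O(1)$ of them.*

## 6 Related Work

### 6.1 Modeling and Learning Dynamics

Asynchronous updating is the basis of Thomas's logical models [16], and priority classes were used by Fauré *et al.* [7]. LFIT was introduced for synchronous dynamics in [10] and extended to asynchronous and general dynamics in [15]. The closest work is [14], which proves that constraints can express any dynamics and gives exponential upper bounds on the cost of learning them. Its Appendix F identifies the constraints against self-transitions as a weakness of propositional programs, without proving a lower bound. Theorem 4 makes that observation quantitative for every equivalent program. We know of no earlier classification of semantics by program size.

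### 6.2 Lower Bounds

Stable variables play the role of a neutral letter in the study of first-order logic with numerical predicates [2]. Barloy *et al.* [1] prove that a regular language with a neutral letter that is $\Sigma_2$-definable with arbitrary predicates is $\Sigma_2$-definable with the order alone. Theorem 3 is a collapse of the same kind for a more specific model. It assumes neither regularity nor a bound on the length of bodies, and it gives the exact degree and an exponential gap.

Several of our tools are standard. Fooling a short clause with a nearby accepted input is the idea of limits [8]. Removing long clauses by encoding a bit as a parity and restricting at random is used in proof complexity [3]. Lemma 3 is a free-set argument for set mappings [6]. Ramsey's theorem is used to obtain order-invariant solutions in [11], among other places.

Theorem 4 adapts the usual clause count for parity. The weighting in Theorem 5 follows Paturi, Pudlák and Zane [12] and Emdin *et al.* [5]. The latter prove that encoding parity with $b$ auxiliary bits takes $\Omega(2^{n/(b+1)}/n)$ clauses. For asynchronous dynamics, the corresponding worst-case exponent is $n/2^b$.

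## 7 Conclusions

Constraints let a logic program reproduce any dynamics. Among update policies, they do so in polynomial size on all networks of bounded in-degree and domain size exactly when the policy is closed. The asynchronous policy is not closed, so no improvement of **Synchronizer** that keeps its output language and its exactness can always give concise asynchronous models. Two changes to the problem do help: tolerating idle steps, or inventing about $\log_2 n$ checkpoints.

Our upper bounds concern the smallest program and do not bound the output of **Synchronizer** itself. We leave open the classification of all policies in the presence of hidden variables, and that of semantics which are not policies.

## A Appendix: proofs of Section 3

We use Higman's lemma [9]: every set of words over a finite alphabet has finitely many $\preceq$-minimal elements.

**Proof of Proposition 1.** Suppose that $(G,F)$ defines $L$, and let $w\in\overline L$. By (a), $w$ is contained in a word that contains no member of $F$, so $w$ contains none either. By (b), every view of $w$ contains a view that contains a member of $G$. Hence $w\in L$, and $L$ is closed.

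Conversely, let $G_0$ be the set of minimal views of words of $L$. Let $F_0$ be the set of minimal words of $\Sigma^*$ that are contained in no word of $L$. Both sets are finite by Higman's lemma. A word satisfies (a) exactly when it contains no member of $F_0$. It satisfies (b) exactly when each of its views contains a member of $G_0$. So $(G_0,F_0)$ defines $\overline L$, and a closed policy has finite rank.

Regular languages are effectively closed under Boolean operations, erasing or inserting signs, and taking subwords or proper superwords. Thus $G_0$ and $F_0$ can be computed from an automaton for $L$, and an automaton can be built for the language of any scheme. To decide closedness, compare the language of $(G_0,F_0)$ with $L$. If they are equal, test the finitely many schemes of smaller order to find the rank. □

## B Appendix: proofs of Section 4

### B.1 Upper Bound

**Proof of Proposition 2.** Let $(G,F)$ be a scheme of order $r$ defining $L$. A *local state* of $v$ is an assignment $\lambda$ to $v$ and to the variables on which $f_v$ depends, seen as a set of feature atoms. It is a *trigger* if $f_v(\lambda)\ne\lambda(v)$. There are at most $nd^{k+1}$ local states in all.

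An *instance* of a word $u_1\cdots u_l$ over $K\cup\Sigma$ consists of variables $v_1<\dots<v_l$ having the classes of these letters, with mutually compatible triggers $\lambda_1,\dots,\lambda_l$. A signed letter $u_i$ *designates* a target atom on $v_i$. Its value is $f_{v_i}(\lambda_i)$ for the sign $+$ and $\lambda_i(v_i)$ for the sign $-$. The program contains:

1. the rule $v_t^{\lambda(v)}\leftarrow\lambda$, for every local state $\lambda$ of $v$ that is not a trigger;
2. for every instance of a member of $G$, the rule with body $\bigcup_i\lambda_i$ whose head is the designated atom;
3. for every instance of a member of $F$, the constraint consisting of $\bigcup_i\lambda_i$ and all designated atoms.

Its size is at most $nd^{k+1}+(|G|+|F|)(nd^{k+1})^r$.

A rule matching $s$ gives its head variable $v$ the value $s(v)$ or $f_v(s)$, so only candidates are generated. Consider a candidate with word $w$. The rules of the first kind supply the target atoms of the stable variables and of no others. The target atom of the $i$-th unstable variable is supplied exactly when $w[i]$ contains a member of $G$. A constraint matches exactly when $w$ contains a member of $F$. The candidate is therefore generated if and only if $w\in L$. □

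### B.2 Placements

From here to the end of Section B.3, $Q$ is any program representing $T_L(\mathrm{cp}_n)$, and $n$ is large. The *support* $\mathrm{supp}(R)$ of $R\in Q$ is the set of blocks having a variable in the body or head of $R$.

A *background* is a vector $z\in\{0,1\}^{\{1,\dots,m\}\times K}$. It determines a state in which $a_{j,c}=b_{j,c}=z_{j,c}$ and the variables outside the blocks are $0$. Every variable is stable in this state.

A *placement* is a map $\pi:J\to\Sigma$, where $J$ is a set of blocks. Its word lists its values in the order of the blocks. It lies *in* a set $H$ of blocks if $J\subseteq H$.

Given $z$, define a pair $(s_\pi,s'_\pi)$ from two copies of the background state. For each $j\in J$ with $\pi(j)=(c,e)$, flip $b_{j,c}$ in $s_\pi$, and flip it also in $s'_\pi$ if $e=-$. This pair is a candidate, and its word is that of $\pi$. We say that $R$ matches $\pi$ if it matches this pair. We use the following fact repeatedly:

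$(*)$ If $\pi$ is a restriction of $\rho$, then their pairs differ only in the blocks of $\mathrm{dom}\,\rho\setminus\mathrm{dom}\,\pi$.

Call $\pi$ *rejected* if a constraint of $Q$ matches it. Call a block $j$ with $\pi(j)=(c,e)$ *enabled in $\pi$* if a rule of $Q$ matches $\pi$ and has as head the atom of $s'_\pi$ on $b_{j,c}$. Such a constraint or rule is a *witness*. Whether $j$ is enabled does not depend on the signs of the other blocks, because $s_\pi$ does not depend on any sign.

**Lemma 1** *The word of $\pi$ is in $L$ if and only if $\pi$ is not rejected and every block of its domain is enabled.*

*Proof.* The state $s_\pi$ has a successor, since $L$ is a policy. This successor keeps the values of the stable variables. So $Q$ has rules matching $s_\pi$ that supply the atoms of $s'_\pi$ on all stable variables. The remaining conditions for generating $(s_\pi,s'_\pi)$ are those of the statement. □

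**Lemma 2** *Fix $R\in Q$ and a set $H$ of blocks. For a uniformly random background, the probability that $R$ matches some placement in $H$ is at most $2^{|H|+1-|\mathrm{supp}(R)|}$.*

*Proof.* The body of $R$ has atoms in at least $|\mathrm{supp}(R)|-1-|H|$ blocks outside $H$. If $R$ matches a placement in $H$, these atoms agree with the background. This has probability at most $1/2$ for each such block, independently. □

Given a background, call a set $H$ of blocks *monotone* if the following holds whenever $\pi$ is a restriction of a placement $\rho$ in $H$. If $\pi$ is rejected then so is $\rho$, and every block enabled in $\pi$ is enabled in $\rho$.

**Lemma 3** *For every $N\ge1$ there is an integer $\gamma(N)$, depending only on $N$ and $|K|$, with the following property. Fix a background, an integer $\omega\ge1$ and a set $B$ of at least $\gamma(N)\,\omega$ blocks. Suppose that $|\mathrm{supp}(R)\cap B|\le\omega$ for every $R\in Q$ that matches a placement in $B$ of length at most $N$. Then $B$ has a monotone subset of size $N$.*

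*Proof.* For each placement in $B$ of length at most $N$, choose one witness of rejection if it is rejected, and one witness for each enabled block. For $J\subseteq B$ with $|J|\le N$, let $W(J)$ consist of $J$ and of all blocks of $B$ in the supports of the witnesses chosen for placements with domain $J$. Then $|W(J)|\le\beta\omega$, where $\beta=N+(N+1)|\Sigma|^N$. Put $\gamma(N)=N2^N\beta+1$.

Draw $j_1,\dots,j_N$ independently and uniformly from $B$. For $I\subseteq\{1,\dots,N\}$ and $i\notin I$, the event $j_i\in W(\{j_l:l\in I\})$ has probability at most $\beta\omega/|B|$. There are at most $N2^N$ such events, so some draw avoids them all. Its elements are distinct, and the set $H$ that they form satisfies $W(J)\cap H=J$ for every $J\subseteq H$.

Let $\pi$ be a restriction of a placement $\rho$ in $H$. The supports of the witnesses chosen for $\pi$ avoid $\mathrm{dom}\,\rho\setminus\mathrm{dom}\,\pi$. By $(*)$, they are also witnesses for $\rho$. □

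### B.3 Lower Bounds

**Proof of Theorem 1.** Fix $w\in\overline L\setminus L$ and $w'\in L$ with $w\preceq w'$. The empty word is in $L$, so $N=|w'|\ge1$. Put

$$\omega=\lceil\log_2|Q|+N\log_2m\rceil+N+1.$$

Every placement of length at most $N$ lies in one of at most $m^N$ sets of $N$ blocks. By Lemma 2, the probability that some $R\in Q$ with $|\mathrm{supp}(R)|>\omega$ matches such a placement is at most $|Q|\,m^N2^{N-\omega}<1$. Fix a background for which this does not happen.

Suppose that $m\ge\gamma(N)\,\omega$. Lemma 3, applied to the set of all blocks, gives a monotone set $H$ of size $N$. Let $\rho$ be the placement with domain $H$ and word $w'$, and let $\pi$ be a restriction of $\rho$ with word $w$. By Lemma 1, $\rho$ is not rejected. By monotonicity, neither is $\pi$.

Let $j$ be the $i$-th block of $\mathrm{dom}\,\pi$. By (b), $w[i]$ contains a view of some $u\in L$. So there are a set $J\subseteq\mathrm{dom}\,\pi$ containing $j$ and a placement $\tau$ with domain $J$ and word $u$, such that $\tau$ and $\pi|_J$ have the same classes and the same sign at $j$. By Lemma 1, $j$ is enabled in $\tau$. It is therefore enabled in $\pi|_J$, and by monotonicity in $\pi$.

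This holds for every $j$, so Lemma 1 gives $w\in L$, a contradiction. Hence $\omega>m/\gamma(N)$, and

$$\log_2|Q|\ \ge\ \frac{m}{\gamma(N)}-N\log_2m-N-2\ =\ \Omega(n).\qquad\square$$

**Proof of Theorem 2.** Every variable occurs in the head of some rule, so $|Q|\ge n$. This settles $r=1$. Let $r\ge2$ and $q=r-1$.

*Choice of constants.* There are finitely many schemes of order at most $q$, and none defines $L$. Choose $\ell\ge q$ such that each of them disagrees with $L$ on some word of length at most $\ell$.

Given a background, define the *color* of a set $J$ of at most $q$ blocks as the following pair of sets:

- the words of the rejected placements with domain $J$;
- the views $w[i]$ such that the $i$-th block is enabled in the placement with domain $J$ and word $w$.

The number of colors is bounded in terms of $q$ and $|K|$. By Ramsey's theorem [13], there is an $N$ such that, for any coloring with that many colors, every set of $N$ blocks has a subset of size $\ell$ in which the color of a set of at most $q$ blocks depends only on its size. Put $M=\gamma(N)\,q$. The numbers $\ell$, $N$ and $M$ depend only on $L$. We prove that

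$$|Q|\ \ge\ 2^{-M-1}(m/M)^r.$$

*Random restriction.* Suppose not. Choose a background and a set $B$ of $M$ blocks, uniformly and independently. Call $R\in Q$ *bad* if $|\mathrm{supp}(R)\cap B|\ge r$ and $R$ matches a placement in $B$.

Let $e=|\mathrm{supp}(R)|$. The first condition has probability at most $\binom er(M/m)^r$. For each fixed $B$, the second has probability at most $2^{M+1-e}$ by Lemma 2. Since $\binom er\le2^e$, the probability that $R$ is bad is at most $2^{M+1}(M/m)^r$. So some choice leaves no bad element, and we fix it.

Lemma 3 with $\omega=q$ gives a monotone subset of $B$ of size $N$. By the choice of $N$, it has a subset $H$ of size $\ell$ in which colors depend only on sizes. The set $H$ is still monotone.

*Extraction of a scheme.* Let $F$ and $G$ collect, respectively, the words and the views in the colors of the subsets of $H$ of size at most $q$. This scheme has order at most $q$. Let $\pi$ be a placement in $H$ with word $w$. We claim that:

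1. $\pi$ is rejected if and only if $w$ contains a member of $F$;
2. the $i$-th block $j$ of $\pi$ is enabled if and only if $w[i]$ contains a member of $G$.

Suppose that a member of $F$ occurs in $w$ on a set $J$ of blocks. It belongs to the color of $J$, since colors depend only on sizes. So $\pi|_J$ is rejected, and by monotonicity so is $\pi$. In the same way, suppose that a member of $G$ occurs in $w[i]$ on a set $J$, which then contains $j$. It belongs to the color of $J$. As the other signs are irrelevant, $j$ is enabled in $\pi|_J$, and hence in $\pi$.

Conversely, let $R$ be a witness that $\pi$ is rejected or that $j$ is enabled, and put $J=\mathrm{supp}(R)\cap\mathrm{dom}\,\pi$. Since $R$ is not bad, $|J|\le q$. In the second case $j\in J$, because the head of $R$ lies in block $j$. By $(*)$, $R$ is also a witness for $\pi|_J$. So the word of $\pi|_J$ is in $F$ in the first case, and its view at $j$ is in $G$ in the second. This proves the claim.

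Every word of length at most $\ell$ is the word of a placement in $H$. By the claim and Lemma 1, $(G,F)$ agrees with $L$ on all these words. This contradicts the choice of $\ell$. □

**Proof of Theorem 3.** The copy network is Boolean and has in-degree one, so it is among the networks defining $\sigma_L(n)$. If $L$ is closed, apply Propositions 1 and 2 and Theorem 2. Otherwise, Theorem 1 gives the lower bound. For the upper bound, take all rules with an empty body and one constraint for each pair that is not a transition. This program has size at most $nd+d^{2n}$. □

### B.4 Particular Semantics

**Proof of Proposition 3.** The first five schemes define their policies directly from Definition 5, and the first two have the least possible order.

For rows three to five, let $w$ be $+-$, $++$ and $+^{j+1}$ respectively, and let $(G,F)$ be any scheme defining $L$. Each view of $w$ contains the view of a one-letter word of $L$, and hence a member of $G$. Since $w\notin L$, it must contain a member of $F$. Every proper subword of $w$ is in $L$, so $w\in F$ and $r(L)\ge|w|$.

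In row six, $F$ leaves only the words in $-^*\cup+^*$, and all words of $-^*$ are accepted. The word $+^l$ fails exactly when some position has fewer than $\lceil\alpha/2\rceil$ letters before it and fewer than $\lfloor\alpha/2\rfloor$ after it. This happens exactly when $1\le l<\alpha$, as required.

Now take any scheme $(G,F)$ for this policy. The word $+^{\alpha-1}$ is not in $L$, but it is contained in $+^\alpha\in L$. So one of its views $\bullet^i{+}\bullet^j$, with $i+j=\alpha-2$, contains no member of $G$. The views $\bullet^{i+1}{+}\bullet^j$ and $\bullet^i{+}\bullet^{j+1}$ of $+^\alpha$ do contain members of $G$. The first such member must have $i+1$ letters before its sign, and the second must have $j+1$ after it. The order is therefore at least $\max(i,j)+2\ge\lceil\alpha/2\rceil+1$.

In rows seven to nine, $L$ includes $+-$, $-+$ and a word with two minus signs, but not $--$. The argument of Example 2 applies. In the last row, $+-$ is not in $L$ but is contained in $++-$, and its views are views of $++$ and $--$. Theorem 3 now gives every entry. □

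## C Appendix: proofs of Section 5

Both lower bounds use the following observation. Suppose that a program generates $(s,s^u)$ and $(s,s^v)$ with $u\ne v$. Every target atom of $(s,s)$ occurs in one of these two pairs, so it is the head of a rule matching $s$. If $(s,s)$ is not generated, a constraint must therefore match it. The same holds with hidden variables, when their assignment is the same in all three pairs.

**Proof of Theorem 4.** By the observation, each of the $D(f)$ states $s$ with two or more unstable variables has a constraint $C$ matching $(s,s)$.

Let $v$ be a variable that is not self-activating. It is unstable in $s$ or in $s^v$, so $(s,s^v)$ or $(s^v,s)$ is a transition. If $C$ had no atom on $v$, it would match both pairs, which is impossible. Thus $C$ has an atom on each of these $n-p$ variables, and it matches at most $2^p$ pairs of the form $(s,s)$. At least $2^{-p}D(f)$ constraints are needed.

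Each of these $n-p$ variables is unstable in at least half of the states. The average number $\delta$ of unstable variables therefore satisfies

$$\frac{n-p}{2}\ \le\ \delta\ \le\ 1+(n-1)\frac{D(f)}{2^n},$$

which gives the stated inequality.

For the upper bound, apply the construction of Proposition 2 to $G=\{+,\ \bullet-,\ -\bullet\}$ and $F=\{++\}$. This scheme defines the asynchronous policy together with the words $-^l$ for $l\ge2$. The resulting program has size $O(n^2)$ and generates $T_{asyn}(f)$ and exactly $D(f)$ further pairs. Add one constraint for each of them. □

**Proof of Theorem 5.** (1) For an assignment $\eta$ of the hidden variables, let $\delta_\eta(s)$ be the number of variables $v$ such that $(s,s^v)$ is generated with $\eta$. The sum $\sum_\eta\delta_\eta(s)$ is at least the number of unstable variables of $s$. We can thus fix $\eta$ such that the average of $\delta_\eta$ is at least $\delta/h$.

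For each $s$ with $\delta_\eta(s)\ge2$, the observation gives a constraint $C_s$ that matches $(s,s)$ with $\eta$. It has a target atom on each variable counted by $\delta_\eta(s)$, since otherwise it would match the corresponding transition.

Give $s$ the weight $2^{\delta_\eta(s)-n}$ and charge it to $C_s$. A constraint with target atoms on $e$ of the original variables is charged by at most $2^{n-e}$ states, each of weight at most $2^{e-n}$. It thus receives a total weight of at most $1$. By convexity, the number of constraints is at least

$$2^{-n}\sum_{s:\,\delta_\eta(s)\ge2}2^{\delta_\eta(s)}\ \ge\ 2^{-n}\sum_s2^{\delta_\eta(s)}-2\ \ge\ 2^{\delta/h}-2.$$

(2) Start from the program of size $O(n^2)$ for the policy "at most one". Add one checkpoint with $h$ values, or $\log_2h$ Boolean checkpoints, and a rule with an empty body for each of their atoms. Partition the original variables into sets $V_\eta$ of size at most $\lceil n/h\rceil$, one for each hidden assignment $\eta$.

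For each $\eta$, each assignment $x$ to $V_\eta$ and each trigger $\lambda$ of any variable that is compatible with $x$, add a constraint. Its body consists of $\eta$, $\lambda$, and both the feature and the target atoms of $x$. There are $O(nh2^{\lceil n/h\rceil})=O(n^22^{n/h})$ such constraints.

With the assignment $\eta$, one of these constraints matches $(s,s')$ exactly when $s$ has an unstable variable and no variable of $V_\eta$ changes. So a self-transition survives exactly when all variables are stable. A transition that changes $v$ survives with the assignment $\eta$ for which $v\in V_\eta$. □

**Proof of Corollary 1.** For $n\ge4$, let $h$ be the least power of two with $h\ge n/\log_2n$. Then $h\le n$, and Theorem 5(2) gives size $O(n^3)$ with $\log_2h$ Boolean checkpoints.

Conversely, $\delta\ge n/2$ in the absence of self-activation. If a program with $b$ hidden Boolean variables has size at most $n^c$, then Theorem 5(1) gives $n/2^{b+1}\le\log_2(n^c+2)$. Hence $b\ge\log_2n-\log_2\log_2n-O(1)$, where the constant depends only on $c$. □
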